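# Local ground states of the ±J Bethe lattice spin glass: an instability at log N spin flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of local ground states of a spin glass depends on the number $f$ of spins that may be flipped. For the $\pm J$ model on a random lattice with $N$ sites and fixed, sufficiently large connectivity $d$, we prove that the quenched complexity drops when $f$ crosses the scale $\log N$. For even $d$ the drop is $(2t+o(1))/\sqrt d$, with $t\simeq0.506$. For odd $d$ it vanishes at this order, but is at least a constant times $d^{-3/2}\log^2d$. The two definitions of the complexity proposed by Mézard and Parisi, stability against finitely many flips and stability against flips of a small fraction of the spins, are therefore inequivalent at every large connectivity. The responsible excitations wind around two loops of the lattice.

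## I. Introduction

The zero temperature cavity method of Mézard and Parisi [1] rests on the notion of a local ground state (LGS). This is a configuration whose energy cannot be lowered by flipping at most $f(N)$ spins, for some unspecified diverging function $f$. Their Appendix C proposes two definitions of the complexity of these states: $\Sigma_a$, where $f$ is large but finite, and $\Sigma_b$, where $f$ is a small fraction of $N$. It asks whether they agree. Behind this lies a more physical question, which does not seem to have been considered for the Bethe lattice: is there a size of excitation at which most local ground states disappear?

We show that for $\pm J$ couplings and large connectivity there is such a size, and that it is the length of the loops. The mechanism is simplest when the connectivity is even. If every local field is at least 2 in the direction of its spin, no tree-shaped cluster can be flipped with profit. But the sites where the field equals 2 typically percolate through satisfied links, and flipping a cluster of them which contains two loops lowers the energy. Avoiding all such clusters costs an extensive entropy. For odd connectivity the same role is played by pairs of neighbours with fields 1 and 3.

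States stable against several flips were discussed in [2,3], and explicit counts have mostly concerned single flips. They go back to [4] for the Sherrington–Kirkpatrick (SK) model. On the Bethe lattice, Dean [5] computed the annealed number and observed a parity effect. Pagnani, Parisi and Ratiéville [6] studied the quenched number by the cavity method, leaving open the relation with LGS. Behrens et al. [7] studied states whose fields exceed a threshold. They proved that these are isolated when the threshold is at least 3, and remarked that at threshold 2 loops of logarithmic length might connect them. Second moment computations at large connectivity appear in [8–10]. Those of [9,10] rely on a numerical verification, and we give an analytic proof of the inequality needed here. None of these works compares $\Sigma_a$ with $\Sigma_b$.

Sect. II states the result and sets up the counting. Sect. III constructs the excitations and derives the upper bounds, and sect. IV proves the lower bounds. Some open points are listed in sect. V. Appendix A contains an inequality for the SK model, and Appendix B the additional work needed for odd connectivity.

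## II. Generalities

### A. Definitions and result

The Bethe lattice is a uniformly random simple graph with $N$ sites, all of connectivity $d$ (this is $k+1$ in [1]). The energy is $-\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j$, where the $J_{ij}$ are independent and uniform in $\{\pm1\}$. Given a configuration $\sigma$, put
$$K_{ij}=J_{ij}\sigma_i\sigma_j,\qquad b_i=\sum_jK_{ij}.$$
A link is *satisfied* if $K_{ij}=1$, and *frustrated* otherwise. The field $b_i$ has the parity of $d$. A site is *weak* if $b_i=1$.

Let $e(S)$ and $e_+(S)$ be the numbers of links and of satisfied links inside a set $S$. Flipping $S$ changes the energy by twice
$$\operatorname{cost}(S)=\sum_{i\in S,\,j\notin S}K_{ij}\ \ge\ \sum_{i\in S}b_i-2e_+(S),\tag{1}$$
with equality when $S$ contains no frustrated link. We call $\sigma$ *$f$-stable* if $\operatorname{cost}(S)\ge0$ whenever $|S|\le f$. With $\mathcal N_f$ the number of such configurations, set $\Sigma_f=N^{-1}\log(1+\mathcal N_f)$. The two complexities of [1] are
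$$\Sigma_a=\lim_{f\to\infty}\lim_{N\to\infty}\mathbb E\,\Sigma_f,\qquad \Sigma_b=\lim_{\epsilon\to0}\lim_{N\to\infty}\mathbb E\,\Sigma_{\epsilon N}.\tag{2}$$
We do not prove that the inner limits exist. Our statements apply to both the upper and the lower limits.

The limit $N\to\infty$ is always taken first, at fixed $d$. Bounds on $\Sigma_f$ hold with probability tending to one, up to a term which vanishes as $N\to\infty$. Since $\Sigma_f$ is bounded, they also hold for its average. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\Phi$ be the standard Gaussian distribution function, and let $t\simeq0.506$ solve $t\Phi(t)=\Phi'(t)$. The annealed complexity of single-flip stable states in the SK model [4] is
$$\Sigma_{\rm SK}=\log2-t^2/2+\log\Phi(t)\simeq0.199.$$
Let $E_u$ denote the average when $b$ is a sum of $d$ independent signs of mean $u$. For a weight $W(b)\ge0$, define
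$$\varphi(W)=\log2+\max_{|u|\le1}\Big\{\log E_uW(b)-\frac d2\log(1+u^2)\Big\},\qquad \Sigma^{(h)}=\varphi(1_{b\ge h}).\tag{3}$$
Finally put $L=\log N/\log d$.

**Theorem.** *For every sufficiently large $d$ there is $\epsilon=\epsilon(d)>0$ such that the following hold. The errors $o(d^{-1/2})$ are uniform in $f$.*

*If $d$ is even,*
$$\Sigma_f=\Sigma_{\rm SK}-t/\sqrt d+o(d^{-1/2})\qquad\text{for }2\le f\le L/12,\tag{4}$$
$$\Sigma_f=\Sigma_{\rm SK}-3t/\sqrt d+o(d^{-1/2})\qquad\text{for }40L\le f\le\epsilon N.\tag{5}$$

*If $d$ is odd,*
$$\Sigma_f=\Sigma_{\rm SK}-2t/\sqrt d+o(d^{-1/2})\qquad\text{for }3\le f\le\epsilon N,\tag{6}$$
$$\Sigma_f\ge\Sigma^{(3)}+c\,d^{-3/2}\log^2d\qquad\text{for }f\le L/12,\tag{7}$$
$$\Sigma_f\le\Sigma^{(3)}+C\,d^{-3/2}\log d\qquad\text{for }f\ge50\log N.\tag{8}$$

*In particular, $\Sigma_a>\Sigma_b>0$ for every sufficiently large $d$.*

### B. Counting by profiles

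We compute moments in the pairing model, where the $dN$ half-links are paired uniformly. Conditioned on being simple, an event whose probability is bounded below in $N$, this is the Bethe lattice [14]. For fixed $\sigma$, the signs $K$ are independent and uniform.

Give each site a *type* $\theta$ from a finite set. Give each half-link the *label* $\ell=(K,\theta_\ell)$, where $\theta_\ell$ is the type at its far end. The *profile* $\nu$ is the empirical law of the type of a site together with its list of $d$ labels. Let $\alpha$ be the law of the type. Given the type $\theta$, let $\nu_\theta$ be the law of the list and $\pi_\theta$ the law of a random entry of it. The law $\pi(\theta,\ell)=\alpha_\theta\pi_\theta(\ell)$ is symmetric under exchange of the two ends of a link.

Write $H$ for entropy and $D$ for relative entropy, and put $r(\ell)=\alpha(\theta_\ell)/2$. The expected number of type assignments with a given realizable profile is $e^{NF(\nu)+O(\log N)}$, where
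$$\begin{aligned}F(\nu)&=H(\nu)-\frac d2H(\pi)-\frac d2\log2=H(\alpha)+\sum_\theta\alpha_\theta T_\theta,\\ T_\theta&=\frac d2D(\pi_\theta\|r)-D(\nu_\theta\|r^{\otimes d}).\end{aligned}\tag{9}$$
Indeed, up to powers of $N$, there are $e^{NH(\nu)}$ ways to write down the types and labels. Each agrees with the pairing and the signs with probability $2^{-dN/2}e^{-dNH(\pi)/2}$. The number of profiles is polynomial in $N$, and the sum over $\sigma$ adds $\log2$ to the exponent.

We shall use Gibbs' inequality $E_Pg-D(P\|Q)\le\log E_Qe^g$. Applied with the law $\mu\propto\sqrt{\pi_\theta r}$, it gives, for any weight $W$ on lists,
$$T_\theta+E_{\nu_\theta}\log W\le\max_\mu\Big\{\log E_{\mu^{\otimes d}}W-\frac d2\log\sum_\ell\frac{\mu(\ell)^2}{r(\ell)}\Big\}.\tag{10}$$
Conversely, if $\nu_\theta$ is $\mu^{\otimes d}$ conditioned on a set $\mathcal C$, Jensen's inequality gives
$$T_\theta\ge\log\mu^{\otimes d}(\mathcal C)-\frac d2\log\sum_\ell\frac{\mu(\ell)^2}{r(\ell)}.\tag{11}$$

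With a single type, (10) bounds the exponent of $\mathbb E\sum_\sigma\prod_iW(b_i)$ by $\varphi(W)$. By (11), the exponent $\Sigma^{(h)}$ is attained by the profile made of independent signs with the optimal mean $u$, conditioned on $b\ge h$. For the lowest threshold this is Dean's formula [5].

Suppose that $1_{b\ge5}\le W\le1_{b\ge0}$. The maximizer in (3) has $du^2$ bounded, and the central limit theorem then gives $u\sqrt d\to t$. For $u=O(d^{-1/2})$ and a fixed $h$ with the parity of $d$, the de Moivre–Laplace expansion gives
$$P_u(b\ge h)=\Phi\big(u\sqrt d-(h-1)/\sqrt d\big)+O(1/d),$$
and $P_u(b=h)$ is of order $d^{-1/2}$. Hence
$$\Sigma^{(h)}=\Sigma_{\rm SK}-(h-1)t/\sqrt d+O(1/d).\tag{12}$$
Moreover, within this class of weights, increasing one attainable value $W(b)$ by $\delta$ increases $\varphi$ by an amount between $c\delta/\sqrt d$ and $C\delta/\sqrt d$.

## III. The instability due to loops

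### A. Excitations with two loops

Let $X$ be the set of sites with $b_i\le2$. Let $X'$ be the set of sites with $b_i=3$ which have a satisfied link to a weak site.

**Lemma 1.** *Fix $d$ and an integer $\kappa\ge2$. With probability tending to one, the following holds for all $\sigma$. If $\sigma$ is $f$-stable with $f\ge17\log N/\log\kappa$, then every $Y\subset X$ satisfies*
$$e_+(Y)\le\kappa|Y|+d\log N.$$
*If $f\ge34\log N/\log\kappa$, the same is true for every $Y\subset X'$.*

The difficulty is to find two satisfied loops with no frustrated chord. We use a decomposition into cells as in [11], followed by a random thinning in the spirit of [12].

*Proof.* Let $g$ be a large constant depending on $d$ and $\kappa$, and put $R=8g+4$. With probability tending to one, at most $\log N$ sites lie within distance $R$ of a cycle of length at most $R$. Discard them. If the bound fails, the satisfied links of $Y$ contain a graph $G_0$ on $n$ remaining sites with minimum degree at least $\kappa+1$.

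Choose a maximal set of centres whose mutual distances in $G_0$ exceed $2g$. A breadth-first search from the centres divides $G_0$ into trees of depth at most $2g$, the *cells*. Each cell contains the ball of radius $g$ around its centre, so there are at most $n\kappa^{-g}$ cells. At least $n/2$ links of $G_0$ belong to no cell. Since there are no short cycles, they join distinct pairs of distinct cells. Each such link extends inside its two cells to a path between their centres, with at most $4g+2$ sites.

Select each cell independently with probability $p=1/[4d^3(4g+2)]$. Keep a path if its two cells are selected, and no other selected cell comes within lattice distance 3 of it. A ball of radius 3 has at most $2d^3$ sites, so each path is kept with probability at least $p^2/2$.

Put $A=\lfloor p\kappa^g/5\rfloor$. Comparing expectations, we find an outcome with more than $A$ kept paths per selected cell. The graph of selected cells and kept paths then has a subgraph of minimum degree at least $A+1$. A breadth-first search in this subgraph meets two edges outside its tree by depth $j=\lfloor\log N/\log(A-1)\rfloor+1$, since otherwise it would reach $(A-1)^j>N$ cells. This gives a connected subgraph with at most $4j+2$ edges and more edges than vertices.

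Let $U$ be the set of sites on the corresponding paths. As the cells are disjoint trees, $e_+(U)\ge|U|+1$. For $g$ large enough,
$$|U|\le(4j+2)(4g+2)\le17\log N/\log\kappa.$$
By the rule for keeping paths, two sites of $U$ at lattice distance at most 3 are joined in $U$ by a satisfied path of length at most $6g+1$.

If $Y\subset X$, take $S=U$. If $Y\subset X'$, form $S$ by adding to $U$, for each of its sites, one weak neighbour joined to it by a satisfied link. A frustrated link inside $S$ would close a cycle of length at most $6g+4$ next to $U$, which is excluded. So (1) is an equality. It gives
$$\operatorname{cost}(S)\le2|U|-2(|U|+1)<0$$
in the first case, and
$$\operatorname{cost}(S)\le4|U|-2(2|U|+1)<0$$
in the second. Either contradicts stability. ∎

### B. The entropic price

Once the signs of all half-links are fixed, the satisfied ones are paired uniformly. Suppose that each site of a set $Y$ of $yN$ sites has at least $d/3$ satisfied half-links still unpaired. Reveal $dyN/12$ pairs starting from $Y$. Each ends in $Y$ with conditional probability at least $y/7$. Chernoff's bound therefore gives
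$$\mathbb P\big(e_+(Y)\le\kappa|Y|+o(N)\big)\le e^{-cdy^2N}\qquad\text{if }dy\ge C\kappa.\tag{13}$$

Take $Y=\{i:b_i<h\}$. In each of the following cases, $f$-stability forces $b_i\ge0$ everywhere, together with the event in (13).

- For $d$ even, $h=2$ and $f\ge2$, take $\kappa=2$. By (1), $Y$ contains no satisfied link.
- For $d$ odd, $h=3$ and $f\ge3$, take $\kappa=2$. By (1), any satisfied path on three sites of $Y$ lies on one of the $o(N)$ triangles.
- For $d$ even, $h=4$ and $f\ge40L$, use Lemma 1 with $\kappa=\lceil d^{0.45}\rceil$.

Now use the weight $W=1_{b\ge h}+d^{-1}1_{0\le b<h}$. It shows that the expected number of 1-stable configurations with $|Y|=yN$ has exponent at most
$$\Sigma^{(h)}+Cd^{-3/2}+y\log d.\tag{14}$$
If $y\ge C(\kappa+\log d)/d$, the factor (13) cancels the last term. Markov's inequality gives
$$\Sigma_f\le\Sigma^{(h)}+C(\kappa+\log d)\frac{\log d}d=\Sigma^{(h)}+o(d^{-1/2}).$$
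With (12), this proves the upper bounds in (4)–(6).

### C. Application to odd connectivity

We now prove (8). Here $Y$ is the set of weak sites. By the preceding argument we may assume $y\le C\log d/d$. By (14) we may also assume $y\ge A_0d^{-3/2}$, for a large absolute constant $A_0$.

Suppose first that fewer than $c_1N/\sqrt d$ sites have $b_i=3$. Change the weight at $b=3$ to $1/2$. The exponent is then at most
$$\Sigma^{(3)}-c/\sqrt d+Cd^{-3/2}+y\log d+c_1d^{-1/2}\log2,$$
which is less than $\Sigma^{(3)}$ for a small absolute constant $c_1$.

Otherwise put $A=\min(yd^{3/2},\log^3d)$. Reveal $Ad^{-1/2}N/8$ satisfied pairs starting from weak sites. As long as fewer than half of the sites with $b_i=3$ have been reached, each step reaches a new one with probability at least $c_1/(4\sqrt d)$. So at least $cAN/d$ are reached, except with probability $e^{-cAN/d}$. At most $Ad^{-3/2}N$ of them are reached more than $d/6$ times.

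The others form a subset of $X'$ to which (13) applies with $\kappa=2$, provided $A_0$ is large. For $f\ge50\log N$, Lemma 1 requires the event in (13) for this subset. Stability thus has conditional probability at most $2e^{-cAN/d}$. For either value of $A$ we have $cA/d\ge y\log d$, so the last term of (14) is cancelled again. This proves (8).

## IV. Existence of the states

### A. The profiles

Let $n_i$ be the number of satisfied links from $i$ to weak sites. Call $i$ *admissible* if
$$b_i\ge n_i+2,\qquad\text{or}\qquad b_i=1\ \text{ and }\ n_i=0.\tag{15}$$
For even $d$ this simply says $b_i\ge2$.

We use two kinds of profile $\nu^*$, each with exponent $\Sigma^*=\log2+F(\nu^*)$.

- The *plain* profile, for $h\in\{2,3,4\}$ with the parity of $d$, is the one found in sect. II B. It has $\Sigma^*=\Sigma^{(h)}$.
- The *marked* profile, for odd $d$, is built in Appendix B. Its type $w\in\{0,1\}$ indicates whether the site is weak. All sites are admissible, and $\Sigma^*\ge\Sigma^{(3)}+cd^{-3/2}\log^2d$.

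To treat both together, we give all sites the mark $w=0$ in the plain case.

There is a realizable profile $\nu^*+O(1/N)$. To see this, note that the symmetry and parity conditions define a lattice of integer vectors of counts, which contains the vector with all links satisfied. Also, $\nu^*$ is positive on every allowed list. Let $Z$ be the number of configurations with this profile, so that $\mathbb EZ=e^{N\Sigma^*+O(\log N)}$.

**Lemma 2.** *For sufficiently large $d$, $\mathbb EZ^2\le N^{O(1)}(\mathbb EZ)^2$.*

A pair $\sigma,\sigma'$ is described by $\sigma$ and by $s_i=\sigma_i\sigma_i'$. Its overlap $q$ is the mean of the $s_i$. We treat large and small overlaps in turn.

### B. Large overlaps

Here we count all pairs of 1-stable configurations, using $s$ as the type. Put $p=(1+q)/2$. For standard Gaussians $Z_1,Z_2$ with correlation $q$, let
$$G(q)=\max_x\Big\{\log P(Z_1+x\ge0,\ Z_2+x\ge0)-\frac{x^2}{1+q}\Big\}.$$
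We claim that, uniformly in $q$, the exponent of the expected number of pairs is at most
$$\mathcal E(q)+o(1),\qquad\mathcal E(q)=\log2+H(p)+pG(q)+(1-p)G(-q).\tag{16}$$

Apply (10) to the type $s=1$. Under $r$, the signs $K,K'$ of a link in the two configurations are centred and have correlation $q$. Write $\sum\mu^2/r=1+\chi$.

If $d\chi\to\infty$, the brace in (10) tends to $-\infty$. If $d\chi$ stays bounded, the means of $K,K'$ under $\mu$ are $x_1/\sqrt d$ and $x_2/\sqrt d$, with $x_1,x_2$ bounded. By Cauchy–Schwarz, $d\chi/2\ge\bar x^2/(1+q)$, where $\bar x=(x_1+x_2)/2$. The central limit theorem applies to the two fields. By log-concavity and symmetry, the Gaussian probability can only increase when both shifts are replaced by $\bar x$. This gives the bound $G(q)$.

The type $s=-1$ is symmetric. A type whose mass tends to zero is handled by noting that the brace is never positive. This proves (16).

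Appendix A shows that $\mathcal E$ is continuous and that $\mathcal E(q)<2\Sigma_{\rm SK}$ for $q\ne0$. Since $\Sigma^*\ge\Sigma_{\rm SK}-o(1)$, only overlaps which tend to zero as $d\to\infty$ remain.

### C. Small overlaps

Let $\rho_w$ be the law of the mark under $\nu^*$. Given the mark, let $\nu_w$ and $\pi_w$ be the laws of the list and of one label $a=(K,w_a)$. For a pair, the type is $\theta=(s,w,w')$ and the label is $\ell=(a,a')$. The type at the far end is $\theta_\ell=(sKK',w_a,w_{a'})$.

We may assume that both marginals of the pair profile $\nu$ are exactly $\nu^*$. This follows from Hoffman's bound [15]: a point which satisfies a fixed feasible linear system up to an error $O(1/N)$ is within $O(1/N)$ of an exact solution. Such a displacement changes $F$ by $O(\log N/N)$.

Let $\nu^\circ$ be the profile in which $s$ is uniform and the two copies are independent with law $\nu^*$. By (9), the exponent of $\nu$ is $2\Sigma^*+\Delta$, where
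$$\Delta=\frac d2D(\pi\|\pi^\circ)-D(\nu\|\nu^\circ).$$
It suffices to prove that eventually $\Delta\le0$, along any sequence with $d\to\infty$ and $q\to0$. We may pass to subsequences freely.

Put $\gamma=\alpha/\alpha^\circ$ and $D_0=D(\alpha\|\alpha^\circ)\ge q^2/2$. The symmetry of $\pi$ gives $D_0=E_\pi\log\gamma(\theta_\ell)$. By the chain rule,
$$\Delta=-D_0+\sum_\theta\alpha_\theta\Big\{\frac d2E_{\pi_\theta}\log\frac{\gamma(\theta_\ell)\pi_\theta(\ell)}{\pi^\circ_\theta(\ell)}-D(\nu_\theta\|\nu^\circ_\theta)\Big\}.$$

Fix $\theta$, and write $\langle\cdot\rangle$ for the average under $\pi_\theta^\circ=\pi_w\otimes\pi_{w'}$. Define
$$\Gamma_\theta=\langle\gamma(\theta_\ell)\rangle,\qquad\hat\gamma(\ell)=\gamma(\theta_\ell)/\Gamma_\theta.$$
Let $x$ be proportional to $(\hat\gamma\pi_\theta/\pi_\theta^\circ)^{1/2}$, normalized by $\langle x\rangle=1$. With the convention $0/0=0$, put
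$$\chi=\langle(x-\hat\gamma)^2/\hat\gamma\rangle,\qquad V^2=d\chi.$$
The argument of the logarithm above is $\Gamma_\theta x^2/(1+\chi)$. Gibbs' inequality therefore yields
$$\Delta\le-D_0+\frac d2\sum_\theta\alpha_\theta(\Gamma_\theta-1)+\sum_\theta\alpha_\theta R_\theta,\tag{17}$$
where
$$R_\theta=\log z(x)-\frac d2\log(1+\chi),\qquad z(x)=E_{\nu_w\otimes\nu_{w'}}\prod_{j=1}^dx(\ell_j).$$

Decompose
$$x=1+\frac{\xi(a)+\xi'(a')}{\sqrt d}+\eta(a,a'),$$
where $\xi,\xi'$ are centred and $\eta$ is centred in each argument. Let $\tilde K,\tilde K'$ be the standardized signs. Denote by $\xi_1,\xi'_1,\eta_1$ the components of $\xi,\xi',\eta$ along $\tilde K,\tilde K',\tilde K\tilde K'$. All norms are $L^2$ norms.

Let $\Psi_w$ be the density of $\nu_w$ with respect to $\pi_w^{\otimes d}$, and let $M$ be the operator with kernel $x$. Then
$$z=(\Psi_w,M^{\otimes d}\Psi_{w'}).$$
For bounded complex $\xi,\xi'$ and $\|\eta\|\le2/3$, the block form of $M$ gives $\|M\|\le1+O(1/d)$. Hence
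$$|z|\le O(1)\,\|\Psi_w\|\,\|\Psi_{w'}\|.\tag{18}$$
At $x=1$ we have $z=1$, and the gradient of $z$ in $(\xi,\xi',\eta)$ vanishes exactly, because each label has law $\pi_w$ under $\nu_w$.

We now finish the plain case; the marked case is in Appendix B. The mean $m$ of $K$ under $\pi_0$ satisfies $m\sqrt d\to t+\Phi'(t)/\Phi(t)=2t$. Thus
$$\Psi_0=Ae^{-\beta b}1_{b\ge h},\qquad\beta\sqrt d\to t,$$
and normalization shows that $A$ is bounded. For real arguments, the central limit theorem and Mehler's formula give
$$z\to\sum_{n\ge0}\frac{\eta_1^n}{n!}\zeta^{(n)}(\xi_1)\zeta^{(n)}(\xi_1'),\qquad\zeta(\xi)=e^{-t\xi}\frac{\Phi(t+\xi)}{\Phi(t)}.\tag{19}$$
By (18) and Vitali's theorem, all derivatives converge locally uniformly for $\|\eta\|<1/2$.

Put $\vartheta=2t^2\in(0,1)$. The function $\log\zeta$ is concave, vanishes at 0 together with its derivative, and has second derivative $-\vartheta$ there. When the arguments tend to zero we therefore have
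$$\log z=-\frac\vartheta2(\xi_1^2+\xi_1'^2)+\frac{\vartheta^2}2\eta_1^2+o(\|\xi\|^2+\|\xi'\|^2+\|\eta\|^2).\tag{20}$$

In the plain case $\gamma=1+sq$, so $\Gamma_\theta=1+sqm^2$, and
$$\frac d2\sum_\theta\alpha_\theta(\Gamma_\theta-1)=(\vartheta+o(1))q^2.\tag{21}$$
Put $v=\sqrt d\langle(x-\hat\gamma)\tilde K\rangle$, and define $v'$ in the same way. Cauchy–Schwarz gives $v^2+v'^2\le(1+o(1))V^2$. Also
$$\xi_1=2tsq+v+o(q),\qquad\xi'_1=2tsq+v'+o(q),\qquad\eta_1=sq+o(|q|+V).\tag{22}$$

There are three cases.

- If $V\to\infty$, then $R_\theta\to-\infty$. Indeed $x$ is a probability density, so $z\le A^2$.
- If $V$ has a finite positive limit, then $\eta\to0$. Since $\zeta\le1$, (19) shows that $R_\theta$ stays below a negative constant.
- If $V\to0$, insert (22) in (20), subtract $V^2/2$, and maximize over $v,v'$.

In all cases we obtain
$$R_\theta\le\Big(\frac{\vartheta^2}2-\frac{2\vartheta^2}{1+\vartheta}+o(1)\Big)q^2.\tag{23}$$
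Combining (17), (21) and (23),
$$\Delta\le-D_0+\Big(1-\frac{(1-\vartheta)(1+\vartheta^2)}{1+\vartheta}+o(1)\Big)\frac{q^2}2\le0.\tag{24}$$
This proves Lemma 2 for the plain profiles.

### D. From moments to stable states

By Lemma 2 and the Paley–Zygmund inequality, the set of samples with $Z\ge\mathbb EZ/2$ has probability at least $N^{-O(1)}$. Following an idea of Frieze [13], we combine this with concentration.

Consider the number of links which must be changed to bring a sample into this set. It varies by at most 2 under a switching of two pairs or a change of one coupling. Azuma's inequality for the exposure of the signed pairing (see [14]) bounds the probability of a deviation $\lambda$ by $2e^{-c\lambda^2/(dN)}$. This number is therefore at most $\sqrt N\log N$ with probability tending to one.

A typical sample thus has $e^{N\Sigma^*-o(N)}$ configurations which obey the local condition of the profile outside at most $N_0=O(\sqrt N\log N)$ *defective* sites. We shall repair these configurations.

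In the pairing model, the expected number of sets of $n\le N/4$ sites containing at least $n+j$ links is at most
$$\binom Nn\binom{dn}{n+j}\Big(\frac{2n}N\Big)^{n+j}\le(2e^2d)^n\Big(\frac{2edn}N\Big)^j.$$
Summing this bound shows that, for large $d$ and some $\epsilon(d)>0$, with probability tending to one,
$$e(S)\le(1+3/L)|S|\ \text{ for }|S|\le N^{0.6},\qquad e(S)\le\tfrac54|S|\ \text{ for }|S|\le2\epsilon N.\tag{25}$$
(In the first range the bound is at most $(2edN^{-0.05})^j$ when $j>3n/L$.)

*Linear stability.* Take the plain profile with $h=3$ or $4$. For $|S|\le2\epsilon N$, (1) and (25) give
$$\operatorname{cost}(S)\ge|S|/2-2dN_0.$$
Flip a set of minimal cost among these sets. Its cost is at most zero, so it has at most $4dN_0$ sites. By minimality, the resulting configuration is $\epsilon N$-stable.

*Logarithmic stability.* Take the plain profile with $h=2$, or the marked profile. Given $S$, remove from it the weak sites with no satisfied link inside $S$, and call the rest $S_1$. This lowers the right side of (1).

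Each nondefective weak site of $S_1$ contributes $-1$ to $\sum_{S_1}(b_i-2)$. Charge this to one of its satisfied neighbours in $S_1$. By (15), a nondefective neighbour can pay all its charges. Hence, for $|S|\le N^{0.6}$,
$$\operatorname{cost}(S)\ge2|S_1|-2e(S_1)-3dN_0\ge-6|S|/L-3dN_0.\tag{26}$$

Let $f\le L/12$, and keep flipping sets of at most $f$ spins as long as this lowers the energy. Costs are integers. After $T$ steps, the net flipped set therefore has at most $fT$ sites and cost at most $-T$. While $fT\le N^{0.6}$, (26) forces $T\le6dN_0$. So the process stops at an $f$-stable configuration after $o(N)$ flips.

Both repairs move a configuration by $o(N)$ spins, so they are at most $e^{o(N)}$ to one. We conclude that:

- for $f\le\epsilon N$, $\Sigma_f\ge\Sigma^{(4)}$ if $d$ is even, and $\Sigma_f\ge\Sigma^{(3)}$ if $d$ is odd;
- for $f\le L/12$, $\Sigma_f\ge\Sigma^{(2)}$ if $d$ is even, and (7) holds if $d$ is odd.

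With (12) and sect. III, this proves the theorem. ∎

## V. Conclusion

At large connectivity, the choice of $f(N)$ in the definition of an LGS affects the exponential order of their number. Among the configurations stable against $L/12$ flips, all but an exponentially small fraction can be improved by flipping at most $50\log N$ spins. A stability condition involving only a bounded neighbourhood of each site does not test these excitations.

Our threshold on $d$ is not explicit, and the case $d=3$ studied in [1] remains open. We have not determined the shape of the crossover, nor related either complexity to the energy-dependent one computed by the one step cavity method. The mechanism uses the exact cancellation in (1) allowed by integer fields, so the answer may be different for continuous couplings.

## Appendix A: Pairs of metastable states in the SK model

We prove that $\mathcal E(q)<\mathcal E(0)=2\Sigma_{\rm SK}$ for $q\ne0$.

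Write $p=\sin^2\psi$, with $0\le\psi\le\pi/2$. In independent Gaussian coordinates, the event defining $G$ is a wedge of half-angle $\psi$, shifted by $u=x/\sqrt p$ along its axis. Passing to polar coordinates,
$$G(q)=\log(\psi/\pi)+S(\psi),\qquad S(\psi)=\max_u\{\Lambda(u,\psi)-u^2\},$$
$$\Lambda=\log\int_0^1d\tau\int_0^\infty dR\;R\,e^{-R^2/2+uR\cos\psi\tau}.$$
The function $S$ is continuous on $[0,\pi/2]$, so $\mathcal E$ is continuous. We have
$$\mathcal E(q)-\mathcal E(0)=-D\big(p\,\|\,2\psi/\pi\big)+pS(\psi)+(1-p)S(\pi/2-\psi)-S(\pi/4),$$
where $D$ is the relative entropy of two Bernoulli laws. It is enough to show that $pS$ is strictly concave in $p$. This amounts to
$$S''<-S'\,(3\cot\psi+\tan\psi),\qquad0<\psi<\pi/2.\tag{A1}$$

Take averages with the weight defining $\Lambda$, and put $X=R\cos\psi\tau$ and $Y=R\tau\sin\psi\tau$. We use the Brascamp–Lieb inequality [16]: for a density $e^{-U}$ on a convex domain with $U''>0$, one has $\operatorname{Var}g\le E[\nabla g\cdot(U'')^{-1}\nabla g]$. It gives $\operatorname{Var}X\le1$. The maximizer $u$ is thus unique and smooth in $\psi$, and $2u=EX>0$. Differentiating,
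$$S'=-uEY,\qquad S''=u^2\operatorname{Var}Y-uE[R\tau^2\cos\psi\tau]+\frac{\big(EY+u\operatorname{Cov}(X,Y)\big)^2}{2-\operatorname{Var}X}.\tag{A2}$$

Let $m(y)$ be the mean of $R$ under the weight $Re^{-R^2/2+yR}$. Integration by parts shows that the second moment is $2+ym(y)$. Brascamp–Lieb gives
$$0<m'(y)\le E_y\frac{R^2}{1+R^2}\le\frac{m(y)}2.$$
We have $m(u)\ge EX=2u$ and $m(u)^2\le2+um(u)$. Together these imply $u\le1$. We now need four estimates.

1. The ratio $E_yR^2/E_yR$ increases with $y$. For $y\le u$ it is therefore at most $u+2/m(u)\le2/u$. Hence $u^2EY^2\le2uEY$.

2. Since $y\cot y$ decreases on $(0,\pi/2)$, we have $E[R\tau^2\cos\psi\tau]\ge\cot\psi\;EY$.

3. The conditional mean $E[X|\tau]$ decreases with $\tau$. The conditional mean $E[Y|\tau]$ increases, since its logarithmic derivative is at least $1/\tau-u\psi/2>0$. Thus
$$\operatorname{Cov}(X,Y)\le E\operatorname{Cov}(X,Y|\tau)\le EY/2.$$
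On the other hand $EY+u\operatorname{Cov}(X,Y)=-\partial_u\partial_\psi\Lambda\ge0$. Indeed, if $I(y)=\int_0^\infty Re^{-R^2/2+yR}dR$, then
$$\partial_\psi\Lambda=-\frac1\psi+\frac{I(u\cos\psi)}{\int_0^\psi I(u\cos y)\,dy},$$
which decreases with $u\ge0$ because $m=I'/I$ is positive and increasing.

4. Both $EY$ and $EX$ are integrals against the weight $I'(u\cos\psi\tau)$, which decreases with $\tau$. Chebyshev's integral inequality gives
$$\frac{EY}{EX}\le\frac{\int_0^1\tau\sin\psi\tau\,d\tau}{\int_0^1\cos\psi\tau\,d\tau}\le\frac2\pi,$$
so $EY\le4u/\pi$.

Insert these estimates in (A2), and use $(1+u/2)^2-u^2\le4/3$. The result is
$$S''\le uEY\Big(2+\frac{16}{3\pi}-\cot\psi\Big)<uEY\,(4-\cot\psi).$$
Since $4\cot\psi+\tan\psi\ge4$, this proves (A1).

## Appendix B: Odd connectivity

### 1. The marked profile

Let $\varepsilon_+=c_0d^{-3/2}\log d$, where $c_0$ is a small absolute constant. The constants $C$ below do not depend on $c_0$. Define a law $\mu$ on labels as follows. The sign $K$ has the mean $u$ which is optimal for $\Sigma^{(3)}$. Given $K$, the far end is marked with probability $\varepsilon_K$.

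Let $n$ count the labels $(+,1)$ in a list. Take for $\nu_0$ the law $\mu^{\otimes d}$ conditioned on
$$\mathcal C=\{b\ge n+2\}.$$
Take for $\nu_1$ the uniform law on lists with $b=1$ and no marked neighbour.

Write $\rho=\rho_1$. The symmetry of $\pi$ requires
$$(1-\rho)\pi_0(K,1)=\rho(1+K/d)/2,\qquad K=\pm1.$$
The equation for $K=1$ determines $\rho$. The other then determines $\varepsilon_-$, on which $\mathcal C$ puts no constraint.

Each value of $b$ has probability $O(d^{-1/2})$. Given the signs, $n\ge j$ has probability at most $(d\varepsilon_+)^j$. Consequently
$$P_u(b\ge3)-\mu^{\otimes d}(\mathcal C)\le Cd^{3/2}\varepsilon_+^2.\tag{B1}$$
Similarly, the probability of $\mathcal C$ given one label $(K,w_a)$ differs by $o(d^{-1/2})$ from the probability of $b\ge3$ given $K$. Hence
$$\frac{\pi_0(a)}{\mu(a)}=1+\frac{tK+o(1)}{\sqrt d}.$$
It follows that
$$\varepsilon_\pm=\rho\big(1+O(d^{-1/2})\big),\qquad\pi_0(a)=\tfrac12\rho_{w_a}\big(1+O(d^{-1/2})\big),\tag{B2}$$
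and that the mean of $K$ under $\pi_0$ is $(2t+o(1))/\sqrt d$.

By (B2), $\sum\mu^2/r\le(1+u^2)(1+C\rho/d)$. Inequalities (11) and (B1) then give
$$T_0\ge\Sigma^{(3)}-\log2-C\rho-Cd^{3/2}\rho^2.$$
Using (11) with $r$ in place of $\mu$ gives $T_1\ge-\frac12\log d-C$. Therefore, for $c_0$ small,
$$\Sigma^*\ge\Sigma^{(3)}+\rho\Big(\log\frac1{\rho\sqrt d}-C-Cd^{3/2}\rho\Big)\ge\Sigma^{(3)}+\frac\rho2\log d.$$
This is the bound announced in sect. IV A.

The two densities are
$$\Psi_0=Ae^{-\beta b}\lambda^n1_{\mathcal C},\qquad\Psi_1=1_{b=1}/\pi_1^{\otimes d}(b=1)\le C\sqrt d,$$
where $\beta\sqrt d\to t$ and $0\le\log\lambda=o(d^{-1/2})$. Since $n\le b$ on $\mathcal C$, we have $\Psi_0\le A$. Since $n=0$ with probability $1-o(1)$, the constant $A$ is bounded, and $\Psi_0$ differs from $Ae^{-\beta b}1_{b\ge3}$ by $o(1)$ in $L^2$. By (18), the formulas (19) and (20) remain valid for types with $w=w'=0$.

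### 2. The law of the types

We return to (17). Call a type *common* if $w=w'=0$, and *rare* otherwise. Rare types have mass at most $2\rho$, so $D_0\to0$. Note that $d\rho\to0$.

For each type,
$$(\alpha-\alpha^\circ)^2\le2\max(\alpha,\alpha^\circ)\big[\alpha\log(\alpha/\alpha^\circ)-\alpha+\alpha^\circ\big],\tag{B3}$$
and the brackets are nonnegative and sum to $D_0$. Thus $|\alpha-\alpha^\circ|\le C\sqrt{\rho D_0}$ on rare types. Writing $\gamma(\theta)=1+sq+\tilde\gamma(\theta)$, we obtain
$$\sum_\theta\alpha_\theta^\circ|\tilde\gamma(\theta)|=o\big(\sqrt{D_0/d}\big).\tag{B4}$$
By (B2), $\pi_\theta^\circ(\ell)\le C\alpha^\circ(\theta_\ell)$. So (B4) also holds for $\langle|\tilde\gamma(\theta_\ell)|\rangle$, and $\Gamma_\theta=1+O(\sqrt{D_0})$.

Call a label *double* if both its marks equal 1. On all other labels $\hat\gamma\le3$. By (B3), the restriction of $\hat\gamma-1$ to these other labels has squared norm at most $CD_0$.

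The sum $\sum\alpha_\theta(\Gamma_\theta-1)$ is the average of $(\gamma(\theta)-1)(\gamma(\theta_\ell)-1)$ under $\pi^\circ$. Given $\theta$, the mean of $s$ at the far end is $O(1/d)$. Expanding the product and using (B4) shows that (21) holds with an additional error $o(D_0)$.

### 3. Rare types

We show that $R_\theta\le dD_0$. The total contribution of the rare types to (17) is then at most $o(D_0)$.

Put $Q=d\|x-1\|^2=\|\xi\|^2+\|\xi'\|^2+d\|\eta\|^2$. We claim that
$$\log z(x)\le o(1)\,Q.\tag{B5}$$

*Suppose that $Q$ is bounded.* Let $P$ be the operator which fixes constants and multiplies centred functions by $0.9$. Then $\|P^{\otimes d}\Psi_1\|$ is bounded. Indeed, its square is the probability that $b=1$ survives resampling each sign with probability $0.19$, divided by the probability of $b=1$. Both probabilities are of order $d^{-1/2}$.

Writing $M=P\tilde MP$ and applying (18) to $\tilde M$, we see that $z$ is locally bounded for complex arguments with $\|\eta\|<1/2$. As a function of $(\xi,\xi',\sqrt d\,\eta)$, it therefore has the same limit as at $\eta=0$, with convergence of derivatives. This limit is a product of two factors. An unmarked copy gives $\zeta(\xi_1)$. A marked copy gives $e^{-\xi_1^2/2}$, since its numbers of positive and negative signs are fixed.

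Both factors are log-concave, so the Hessian of $\log z$ is at most $o(1)$ on bounded real sets. Since $\log z$ and its gradient vanish at the origin, (B5) follows.

*Suppose that $Q\to\infty$ and $\|x-1\|\to0$.* Under $x\pi_\theta^\circ$, each value of $(K,K')$ has probability tending to $1/4$. For sums of $d$ independent copies, the standard local limit bound gives probability $O(d^{-1/2})$ to $b=1$ and to $b'=1$, and $O(1/d)$ to their intersection. Hence $z\le C$, which gives (B5).

*In the remaining case* $Q$ is at least a positive multiple of $d$, while always $z\le Cd$. This completes the proof of (B5).

A weak site has no weak neighbour, so a rare type has no double label. Section 2 then gives $Q\le6d\chi+CdD_0$. If $\chi\le1$, (B5) yields $R_\theta\le o(1)Q-d\chi/4\le dD_0$. If $\chi>1$, the bound $z\le Cd$ yields $R_\theta<0$.

### 4. Common types

We prove (23) with an additional error $(Cc_0+o(1))D_0$. If $V\to\infty$, then $z\le A^2$ gives $R_\theta\to-\infty$ as before. So assume that $V$ is bounded.

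The marginal constraint on $\alpha$ and (B2) give
$$|\langle\gamma(\theta_\ell)\,|\,a\rangle-1|\le\frac C{\sqrt d\,\rho_{w_a}}\sum_{\theta':\ \text{first mark }w_a}|\alpha_{\theta'}-\alpha^\circ_{\theta'}|.$$
The right side is uniformly $o(1)$, and its norm is $O(\sqrt{D_0/d})$. Conditional Cauchy–Schwarz applied to $x-\hat\gamma$ now gives
$$\|\xi\|+\|\xi'\|\le C(V+\sqrt{D_0}).$$
By (B4), the formulas (22) hold with additional errors $o(\sqrt{D_0})$. We still have $v^2+v'^2\le(1+o(1))V^2$, because $\langle|\hat\gamma-1|\rangle\to0$.

The double labels need separate treatment, since $\hat\gamma$ may be large there. On these four labels put $\omega(K,K')=\pi_\theta^\circ(\ell)(x(\ell)-1)$, and let $|\omega|$ be the sum of the absolute values.

For a type with $w=w'=1$ we have $(\alpha-\alpha^\circ)^2\le C\rho D_0/\log d$. This follows from (B3) if $\alpha\le\rho^{3/2}$. Otherwise it follows from $D_0\ge c\alpha\log d$ and $\alpha\le\rho$. The double labels also have mass at most $C\rho$ under $\hat\gamma\pi_\theta^\circ$. Cauchy–Schwarz therefore gives
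$$|\omega|^2\le C\rho\Big(\frac{V^2}d+\frac{D_0}{\log d}\Big).\tag{B6}$$

Define $\bar x$ by
$$x\pi_\theta^\circ=\bar x\pi_\theta^\circ+\sum_{K,K'}\omega(K,K')\,(\delta_{(K,1)}-\delta_{(K,0)})\otimes(\delta_{(K',1)}-\delta_{(K',0)}).$$
Then $\bar x$ has the same $\xi,\xi',\eta_1$ as $x$, and equals 1 on double labels. Moreover
$$\|\bar x-1\|\le C\big(\sqrt{D_0}+\sqrt\chi+|\omega|/\sqrt\rho\big)\le C\big(\sqrt{D_0}+V/\sqrt d\big).$$
So (19) applies to $\bar x$, and so does (20) when $V\to0$.

It remains to expand $z(x)-z(\bar x)$ in powers of $\omega$. The term of order $j$ has a factor $\binom dj$. It pairs two $j$-fold differences of $\Psi_0$, taken with respect to marks, through $\bar M^{\otimes(d-j)}$, where $\bar M$ has kernel $\bar x$.

A single difference is at most $A(\lambda-1)$, except when $b-n=2$, where it is at most $A$. With $j$ labels fixed, this exception has probability at most $C/\sqrt{d-j+1}$. A $j$-fold difference thus has squared norm at most $C8^j/\sqrt d$. Since $d|\omega|\to0$, the terms with $j\ge2$ sum to at most
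$$Cd^{3/2}|\omega|^2\le Cc_0D_0+o(V^2),$$
by (B6).

The term with $j=1$ vanishes at $\bar x=1$, because the conditional mean of $\Psi_0$ given one label is 1. By (18) and Cauchy's estimate, it is at most
$$O(1)\sqrt d\,|\omega|\,(V+\sqrt{D_0})=o(V^2+D_0).$$

The last two cases in the derivation of (23) now apply, with the additional error $(Cc_0+o(1))D_0$. Common types have total mass $1-o(1)$, so (24) holds with the same additional error. The coefficient of $q^2/2$ in (24) is a fixed number below 1, and $D_0\ge q^2/2$. Hence $\Delta\le0$ if $c_0$ is small enough. This completes the proof of Lemma 2.
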